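# Adaptive density estimation on arbitrary bounded domains under polynomial mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate in $\mathbb L_2$ the marginal density of a stationary $\beta$-mixing process with bounded bivariate densities, observed in a known bounded set $\mathcal D\subset\mathbb R^d$. Bertin, Klutchnikoff, León and Prieur (2020) reached the rate of independent data adaptively, under a cone-type condition on $\mathcal D$ and geometric mixing. We remove the condition on the domain and allow $\beta(k)\le ck^{-\theta}$ with any $\theta>0$. We determine the minimax rate over the worst domain, with a logarithmic gap only at $\theta=1/2$. It is attained by an estimator that uses neither $\theta$ nor the smoothness $\gamma$. For the independent rate, summable mixing is not necessary when $\gamma<d$ and not sufficient when $\gamma>d$. That rate holds on all domains and for all $\gamma$ if and only if $\theta\ge2$.

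**MSC subject classifications:** Primary 62G07; secondary 60G10, 62C20.

**Keywords and phrases:** Irregular domains, absolute regularity, minimax rates, median of means, aggregation.

## 1. Introduction

Let $X_1,\dots,X_n$ be consecutive values of a stationary process living in a known bounded set $\mathcal D\subset\mathbb R^d$. We want to recover their common density $f$, whose smoothness $\gamma$ is unknown. The shape of $\mathcal D$ and the dependence of the data both make this harder. Our aim is to measure their joint cost.

For independent data on the cube, Bertin, El Kolei and Klutchnikoff (2019) built boundary kernel estimators that adapt to every smoothness. Bertin, Klutchnikoff, León and Prieur (2020), cited below as BKLP, extended this to geometrically $\beta$-mixing processes with bounded bivariate densities, on domains satisfying a cone-type condition. Their Theorems 3 and 4 give an oracle-type inequality and the squared risk $n^{-2\gamma/(2\gamma+d)}$ for all $\gamma>0$. Cusps and other singular domains are treated by Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026), for independent data and pointwise risk.

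Slower mixing has been studied on regular supports. When $\gamma$ is known, summable coefficients give the independent rate (Viennet, 1997). For $\beta(k)=O(k^{-\theta})$, Comte and Merlevède (2002) obtain adaptation when $\theta>4$, and Lerasle (2009) obtains it in probability when $\theta>3$. These two papers do not need bivariate densities, but their models must satisfy an inequality between the uniform and $\mathbb L_2$ norms. See also Asin and Johannes (2017). Dedecker and Merlevède (2017) give non-adaptive upper bounds under long-range dependence. That independent rates can survive such dependence was observed by Hall and Hart (1990) for linear processes, and by Deb and Mukherjee (2024) in other learning problems.

Here we keep the boundedness assumptions of BKLP, let $\mathcal D$ be any bounded Borel set of positive measure, and let $\theta$ be any positive number. We show that the exponent of the squared minimax risk over the worst domain is

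$$r(\gamma,\theta)=\min\Big\{\frac{2\gamma}{2\gamma+d},\ \theta,\ \frac{(3-u)\theta}{2\theta+2-u}\Big\},\qquad u=\min\Big(1,\frac d\gamma\Big),\tag{1}$$

and that one estimator attains it for all $(\gamma,\theta)$. It equals the independent exponent exactly when $\theta\ge\theta^*(\gamma)$, where

$$\theta^*(\gamma)=\begin{cases}2\gamma/(2\gamma+d),&\gamma\le d/2,\\ \gamma/d,&d/2\le\gamma\le d,\\ 2\gamma/(\gamma+d),&\gamma\ge d.\end{cases}\tag{2}$$

For $\gamma\le d$ the exponent (1) is optimal on every open set, and to our knowledge it is new even on the cube.

For $\gamma>d$, geometry and dependence interact. Independent data give the usual rate on any set, by projection on piecewise polynomials. Summable mixing gives it on the domains of BKLP. Yet on suitable irregular domains the rate is polynomially slower for $1<\theta<\theta^*(\gamma)$.

Section 2 sets out the model and Section 3 builds the estimator. The results are stated in Section 4 and proved in Section 5. Two appendices compare smoothness classes and recall classical tools.

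## 2. Statistical framework

### 2.1. Assumptions on the law of the process

The process $(X_i)_{i\in\mathbb Z}$ is strictly stationary, with marginal density $f$ on $\mathcal D$. Its coefficient $\beta(k)$ is the total variation distance (supremum over events) between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

**Assumption 1.** *We have $f\le f_\infty$, and each pair $(X_0,X_k)$, $k\ge1$, has a density $f_k\le f_\infty$.*

**Assumption 2.** *We have $\beta(k)\le ck^{-\theta}$ for all $k\ge1$, where $c,\theta>0$.*

Assumption 1 gathers Assumptions 1 and 3 of BKLP. Their geometric mixing condition implies Assumption 2 for every $\theta$.

### 2.2. Domains and smoothness classes

After a translation and a dilation, $\mathcal D$ is a Borel subset of $[0,1)^d$ with Lebesgue measure $|\mathcal D|>0$. In particular $f_\infty\ge1$. We fix a Borel partition $\mathcal D_1,\dots,\mathcal D_\kappa$ of $\mathcal D$. The main case is $\kappa=1$; larger values accommodate slit domains.

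Let $\mathbb P_\gamma$ be the space of polynomials of total degree strictly less than $\gamma$. We write $f\in\Sigma_{\mathcal D}(\gamma,L)$ if, for every dyadic cube $Q\subset[0,1)^d$ of side $h$ and every $k\le\kappa$, some $p\in\mathbb P_\gamma$ satisfies

$$|f-p|\le Lh^\gamma\quad\text{on }Q\cap\mathcal D_k .$$

For open $\mathcal D$, BKLP use the class $\mathcal H_{\mathcal D}(\gamma,L)$ of functions whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder on $\mathcal D$, with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Up to a change of $L$, the class $\Sigma_{\mathcal D}$ always contains the restrictions of functions of $\mathcal H_{\mathbb R^d}$. It contains all densities of $\mathcal H_{\mathcal D}$ bounded by $f_\infty$ when $\gamma\le1$, and for every $\gamma$ in the first two examples below (see Appendix A).

**Example 1** (Cone-type domains). Assumption 5 of BKLP asks for $r_0>0$ and matrices $\mathbf A_1,\dots,\mathbf A_\kappa$ of determinant $\pm1$ such that each point $x$ of the open set $\mathcal D$ satisfies $x+\mathbf A_k^{-1}[0,r_0]^d\subset\mathcal D$ for some $k$. We put $x$ in $\mathcal D_k$ for the first such $k$.

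**Example 2** (Cusps). For $\gamma>d\ge2$, let

$$\mathcal C^\gamma=\{x:\ 0<x_1<1,\ \ 0<x_i<x_1^{(\gamma-1)/(d-1)}\text{ for }i\ge2\}.$$

**Example 3** (Complement of a Cantor dust). Let $\gamma>d$ and $E_0=[0,1]$. To get $E_{l+1}$, remove from each of the $2^l$ intervals of $E_l$ its open middle part of relative length $\eta_l=2^{-1-l(\gamma-d)}$. Set

$$\mathcal D^\gamma=(0,1)^d\setminus\Big(\bigcap_lE_l\Big)^d .$$

This is a union of open slabs. It is connected for $d\ge2$, because slabs with different directions meet.

### 2.3. Framework

The risk of an estimator is $R_n(\tilde f,f)=(\mathbf E\|\tilde f-f\|_2^2)^{1/2}$, where the norm is that of $\mathbb L_2(\mathcal D)$. For fixed $L,c,f_\infty$, let $\mathcal M_{\mathcal D}(\gamma,\theta)$ be the set of laws that satisfy Assumptions 1 and 2 and have $f\in\Sigma_{\mathcal D}(\gamma,L)$. The squared minimax risk is

$$\mathcal R_n(\mathcal D,\gamma,\theta)=\inf_{\tilde f}\ \sup_{\mathcal M_{\mathcal D}(\gamma,\theta)}R_n^2(\tilde f,f).$$

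We compare it with

$$\Psi_n=n^{-r(\gamma,\theta)}+\mathbf 1_{\{\theta=1/2\}}\,n^{-1/2}\log^2n .$$

## 3. Statistical procedure

Let $n\ge11$ and $N=\lfloor n/11\rfloor$. We use six blocks of $N$ observations, separated by gaps of length $N$. Their empirical means are

$$P_b\phi=\frac1N\sum_{i=1}^N\phi(X_{2(b-1)N+i}),\qquad b=1,\dots,6 .$$

The first three blocks produce a family of estimators, and the last three combine them. We fix a truncation level $T$ and write $[z]_T=\min(\max(z,0),T)$.

### 3.1. Family of estimators

Let $g>0$ and $m=\dim\mathbb P_g$, and let $S\subset\mathcal D$ have positive measure. Apply Auerbach's lemma (Appendix B) to $\mathbb P_g\subset\mathbb L_1(S)$, and extend the coordinate functionals by the Hahn–Banach theorem. This gives polynomials $p_1,\dots,p_m$ with $\int_S|p_k|=1$ and Borel functions $|p_k^*|\le\mathbf 1_S$ such that $p=\sum_kp_k\int p\,p_k^*$ for all $p\in\mathbb P_g$. Put

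$$K_S(x,y)=\sum_{k=1}^mp_k(x)p_k^*(y),\qquad\sigma_S(x)=\sum_{k=1}^m|p_k(x)| .$$

Then

$$\int K_S(x,y)p(y)\,dy=p(x)\ \ (p\in\mathbb P_g),\qquad|K_S(x,\cdot)|\le\sigma_S(x)\mathbf 1_S,\qquad\int_S\sigma_S=m.\tag{3}$$

We use this kernel only where $S$ is not too small and $\sigma_S$ is not too large. The other points are passed to a coarser scale.

Let $l_n=\lceil\log_2n\rceil$. Let $\mathcal L_n$ be the set of pairs $\ell=(g,J)$, where $g=k/(l_n-k)$ for an integer $1\le k<l_n$, and $J\in\{0,\dots,l_n\}$. It has at most $l_n^2$ elements. Given $\ell$, set

$$I=\frac{2J}{3-\min(1,d/g)},\qquad\Lambda=2\cdot4^{g+1}m,$$

$$\omega_j=\big(1+\min(|j-I|,|j-J|)\big)^{-2},\qquad v_j=4^{g(j-J)}\omega_j,\qquad w_j=\frac{v_{j-1}}{2\kappa2^{jd}}.$$

Start from $U_J=\mathcal D$, and proceed as follows for $j=J,J-1,\dots,0$.

1. Let $\mathcal S_j$ consist of the sets $U_j\cap Q\cap\mathcal D_k$, with $Q$ dyadic of side $2^{-j}$, whose measure is at least $w_j$.
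2. For $S\in\mathcal S_j$, let $G_S=\{x\in S:\sigma_S(x)\le\Lambda/|S|\}$. Define $K_\ell(x,\cdot)=K_S(x,\cdot)$ for $x\in G_S$.
3. Let $U_{j-1}=U_j\setminus\bigcup_{S\in\mathcal S_j}G_S$.

For $x\in U_{-1}$ put $K_\ell(x,\cdot)=0$. The kernel $K_\ell$ does not depend on the data. Our estimators are

$$\hat f_\ell(x)=\Big[\operatorname*{median}_{b=1,2,3}\ P_bK_\ell(x,\cdot)\Big]_T .$$

**Proposition 1.** *Let $\gamma,\theta>0$ and $T\ge f_\infty$. There is $\ell\in\mathcal L_n$ such that*

$$\sup_{\mathcal M_{\mathcal D}(\gamma,\theta)}R_n^2(\hat f_\ell,f)\le C\,(\Psi_n+T^2n^{-\theta}),$$

*where $C$ depends only on $d,\kappa,\gamma,L,\theta,c,f_\infty$.*

### 3.2. Aggregation rule

Let $e_1,\dots,e_M$ be the Gram–Schmidt orthonormal basis of the span of $(\hat f_\ell)_{\ell\in\mathcal L_n}$ in $\mathbb L_2(\mathcal D)$. The final estimator is

$$\hat f=\Big[\sum_{k=1}^M\Big(\operatorname*{median}_{b=4,5,6}P_be_k\Big)e_k\Big]_T .$$

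**Remark 1.** With means in place of medians, this is the linear aggregate of Rigollet and Tsybakov (2007). Medians of means go back to Nemirovsky and Yudin (1983). They were used for mixing data by Lerasle and Oliveira (2011), and for kernel density estimation by Humbert, Le Bars and Minvielle (2022) and Lovas and Tukora (2026). Reproducing polynomials through Hahn–Banach is standard in scattered data approximation (Wendland, 2005). The function $\sigma_S$ is an analogue of the $\ell_1$ sampling weights of Dasgupta et al. (2009). The ingredients specific to this paper are the passage to coarser scales, Lemma 7 and the lower bounds.

## 4. Main results

The first result needs no mixing rate. Let $q_*=\min\{q\ge1:\beta(q)\le q/N\}$, which is at most $N$.

**Theorem 2** (Oracle inequality). *Under Assumption 1, for $T\ge f_\infty$,*

$$R_n^2(\hat f,f)\le\min_{\ell\in\mathcal L_n}R_n^2(\hat f_\ell,f)+\frac{108f_\infty l_n^2}{N}\Big(1+3\sum_{1\le k<q_*}\sqrt{\beta(k)}\Big)+3T^2\beta(N).$$

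**Theorem 3** (Adaptive estimation). *For all $\gamma,\theta>0$, $T\ge f_\infty$ and $n\ge11$,*

$$\sup_{\mathcal M_{\mathcal D}(\gamma,\theta)}R_n^2(\hat f,f)\le\Upsilon\,(\Psi_n+T^2n^{-\theta}).$$

*The constant $\Upsilon$ depends only on $d,\kappa,\gamma,L,\theta,c,f_\infty$, and not on the shape of $\mathcal D$.*

**Remark 2.** If $T$ is a fixed upper bound on $f_\infty$, the right side is $O(\Psi_n)$. If $T=\log n$, the estimator uses no information on the law. The right side is then still $O(\Psi_n)$ whenever $\theta\ge1/2$ or $\theta>\theta^*(\gamma)$. By Appendix A, this contains the adaptive rate of Theorem 4 of BKLP.

The model is empty if $f_\infty<|\mathcal D|^{-2}$, which explains the condition in the next statement.

**Theorem 4** (Lower bounds). *Let $\mathcal D$ be open, $f_\infty>|\mathcal D|^{-2}$ and $\gamma,\theta,L,c>0$. For large $n$, $\mathcal R_n(\mathcal D,\gamma,\theta)$ is at least a positive constant times:*

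1. *$n^{-2\gamma/(2\gamma+d)}+n^{-\theta}$, in all cases;*
2. *$n^{-r(\gamma,\theta)}$, if $\gamma\le d$, or if $\gamma>d$ and $\mathcal D=\mathcal D^\gamma$;*
3. *$n^{-1/2}\log n$, if $\gamma\le d$ and $\theta=1/2$;*
4. *$n^{-3\theta/(2\theta+2)}$, if $\gamma>d\ge2$ and $\mathcal D=\mathcal C^\gamma$.*

*The same holds with $\mathcal H_{\mathcal D}(\gamma,L)$ in place of $\Sigma_{\mathcal D}(\gamma,L)$.*

Theorems 3 and 4 give the exact range of validity of the independent rate.

**Corollary 5.** *We have $\mathcal R_n(\mathcal D,\gamma,\theta)=O(n^{-2\gamma/(2\gamma+d)})$ for all $\mathcal D,L,c,f_\infty$ if and only if $\theta\ge\theta^*(\gamma)$ and $(\gamma,\theta)\ne(d/2,1/2)$. In that case $\hat f$, with fixed $T\ge f_\infty$, attains this rate. The condition holds for all $\gamma>0$ if and only if $\theta\ge2$.*

**Remark 3.** A single cusp can destroy the independent rate under summable mixing. By part 4 of Theorem 4, this happens on $\mathcal C^\gamma$ when $\theta<4\gamma/(2\gamma+3d)$. An example is $\{0<x<1,\ 0<y<x^5\}$ with $\gamma=6$ and $1<\theta<4/3$. On the domains of Example 1, by contrast, the proof of Proposition 1 of BKLP gives that rate over $\mathcal H_{\mathcal D}(\gamma,L)$ for known $\gamma$ and every $\theta>1$.

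For $\gamma>d$ we therefore claim optimality over the worst domain, not on each domain. We also leave open the power of the logarithm at $\theta=1/2$.

## 5. Proofs

### 5.1. Preliminary notations and technical lemmas

In the upper bounds, $C$ and the constants implied by $\asymp$ depend only on the parameters listed in Theorem 3. We write $r=r(\gamma,\theta)$.

**The exponent.** Comparing the terms of (1) gives (2). For $\gamma>d$, use $2\gamma/(2\gamma+d)=2/(2+u)$ and $(3-u)(2+u)-4=(2-u)(1+u)$.

If $\theta>1/2$, the third term of (1) is smaller than both $\theta$ and $3\theta/(2\theta+2)$. If $\theta<1/2$, then $\theta<3\theta/(2\theta+2)$. Hence, for all $\theta$,

$$n^{-3\theta/(2\theta+2)}\log^2n\le C\Psi_n.\tag{4}$$

Replacing $\theta$ by $\min(\theta,2/(1+u))$ preserves Assumption 2 and does not change $\Psi_n$. So, when bounding a term by $C\Psi_n$, we may assume

$$\theta\le2/(1+u)<2.\tag{5}$$

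Assumption 2 also gives $q_*\le Cn^{1/(1+\theta)}$.

**Decoupling.** Making one of the six blocks independent of the preceding ones changes their joint law by at most $\beta(N)$ in total variation. The squared losses of our estimators lie in $[0,T^2]$. Working backwards from the last block used, each such step costs at most $T^2\beta(N)$.

**Medians.** Let $Y_1,Y_2,Y_3$ be i.i.d. and $y\in\mathbb R$. At least two of the $Y_b$ are as far from $y$ as their median is. Hence

$$\mathbf E\big(\operatorname{median}_bY_b-y\big)^2\le\sum_{b<b'}\mathbf E|Y_b-y||Y_{b'}-y|=3\big(\mathbf E|Y_1-y|\big)^2.\tag{6}$$

**Covariances.** The function $\Delta_k=f_k-f\otimes f$ satisfies

$$|\Delta_k|\le f_\infty^2,\qquad\iint|\Delta_k|\le2\beta(k).\tag{7}$$

For a bounded Borel function $\phi$, put $\nu(\phi)=P_1\phi-\int\phi f$ and

$$V_q(\phi)=\operatorname{Var}\phi(X_0)+2\sum_{1\le k<q}\big|\operatorname{Cov}(\phi(X_0),\phi(X_k))\big|.$$

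By (6), we only need first moments of $\nu$.

**Lemma 6.** *For each $q\ge1$ there is a measure $\mu_q$ on $\mathcal D$, of mass at most $2\beta(q)$, such that for all bounded $\phi$*

$$\mathbf E|\nu(\phi)|\le\sqrt{2V_q(\phi)/N}+\int|\phi|\,d\mu_q.\tag{8}$$

*Moreover,*

$$\mathbf E|\nu(\phi)|\le6\sqrt{V_{q_*}(\phi)/N}.\tag{9}$$

For $S\subset\mathcal D$ of positive measure, let

$$t_S=|S|^{-1}\sup\{\mathbf E|\nu(\phi)|:|\phi|\le\mathbf 1_S\}.$$

**Lemma 7.** *Let $\mathcal S$ be a family of disjoint Borel subsets of $\mathcal D$, each of measure at least $w>0$, with total measure at most $v\le1$. Under Assumptions 1 and 2,*

$$\sum_{S\in\mathcal S}|S|\,t_S^2\le C\Big(\frac{\#\mathcal S}n+W\Big).$$

*If $\theta\le1/2$, one can take $W=n^{-3\theta/(2\theta+2)}\log n$. If $\theta>1/2$, one can take*

$$W=v\,(v\,w^sn^\theta)^{-2/(1+2\theta-s)}\qquad\text{for any }0\le s<\min(1,2\theta-1),$$

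*and $C$ then depends also on $s$.*

**Hidden chains.** Let $\Pi$ be a law on a finite set and $k\ge1$ a real number. The *$(\Pi,k)$-chain* is the stationary Markov chain that at each step redraws its state from $\Pi$ with probability $1/k$, and otherwise stays put. Chains with long holding times are a classical way to test mixing conditions (Doukhan, Massart and Rio, 1994).

By the Markov property, the coefficient of this chain at lag $t$ is the $\Pi$-average of the distance between its $t$-step transition law and $\Pi$. If some state has mass $1-\epsilon$, this coefficient is

$$(1-1/k)^t\sum_z\Pi(z)(1-\Pi(z))\le2\epsilon e^{-t/k}.\tag{10}$$

Suppose that $X_t$ is a fixed function of the time-$t$ values of several independent chains and of an independent i.i.d. sequence. Then $(X_t)$ is stationary. Its coefficient $\beta(t)$ is at most the sum of the bounds (10), since total variation is subadditive over product measures.

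Below, $h_Q$ is the side of a cube $Q$, and $\frac12Q$ is the concentric cube of side $h_Q/2$.

**Lemma 8.** *In the setting of Theorem 4, fix $C_0\ge1$. Let $\mathcal A\subset[n^{-1/2},1]$ be a set in which any two elements differ by a factor at least 2. For $a\in\mathcal A$, let $\mathcal Q_a$ be a family of $M_a$ cubes. Suppose that all these cubes have disjoint interiors and together cover at most half the measure of $\mathcal D$. Suppose also that, for $Q\in\mathcal Q_a$,*

$$a\le C_0h_Q^\gamma,\qquad\frac a{C_0}\le|\tfrac12Q\cap\mathcal D|\le|Q\cap\mathcal D|\le C_0a,\qquad M_aa^2\le(na^2)^{-\theta}.\tag{11}$$

*Then $\mathcal R_n(\mathcal D,\gamma,\theta)\ge c_0\sum_aM_aa^3$, where $c_0>0$ depends only on $C_0$, $|\mathcal D|$ and the parameters of the model. The same holds for $\mathcal H_{\mathcal D}(\gamma,L)$.*

### 5.2. Proof of Proposition 1

The loss is at most $T^2$, so we may assume that $n$ is large.

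**1. Volumes.** We claim that $|U_j|\le v_j$ for $-1\le j\le J$. This holds for $j=J$ because $v_J=1$. Suppose it holds for some $j\ge0$.

The sets rejected from $\mathcal S_j$ have total measure at most $\kappa2^{jd}w_j=v_{j-1}/2$. For $S\in\mathcal S_j$, Markov's inequality and (3) give $|S\setminus G_S|\le m|S|/\Lambda$. Since $\omega_j\le4\omega_{j-1}$, we have $v_j\le4^{g+1}v_{j-1}$. So the sets $S\setminus G_S$ have total measure at most $mv_j/\Lambda\le v_{j-1}/2$. This proves the claim.

**2. Risk decomposition.** Let $S\in\mathcal S_j$ and $x\in G_S$. Then $|K_\ell(x,\cdot)|\le\Lambda\mathbf 1_S/|S|$, and so $\mathbf E|\nu(K_\ell(x,\cdot))|\le\Lambda t_S$.

If $g\ge\gamma$, the kernel reproduces the polynomial that approximates $f$ on $S$. Hence

$$\Big|\int K_\ell(x,y)f(y)\,dy-f(x)\Big|\le(1+\Lambda)L2^{-j\gamma}.$$

Truncation does not increase the error. We decouple the first three blocks, apply (6) and integrate over $x$:

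$$R_n^2(\hat f_\ell,f)\le6(1+\Lambda)^2L^2\sum_{j=0}^Jv_j4^{-j\gamma}+f_\infty^2v_{-1}+6\Lambda^2\sum_{j=0}^J\sum_{S\in\mathcal S_j}|S|t_S^2+2T^2\beta(N).\tag{12}$$

The last term is at most $CT^2n^{-\theta}$. For the others we assume (5).

**3. Choice of $\ell$.** Take

$$k=\Big\lceil\frac{\gamma\,l_n}{1+\gamma}\Big\rceil,\qquad g=\frac k{l_n-k},\qquad J=\Big\lfloor\frac{r\log_2n}{2\gamma}\Big\rfloor .$$

For large $n$ we have $(g,J)\in\mathcal L_n$ and $\gamma\le g\le\gamma+C/l_n$. Therefore $\Lambda\le C$ and, for $-1\le j\le J$,

$$v_j\asymp4^{\gamma(j-J)}\omega_j,\qquad4^{-\gamma J}\asymp n^{-r},\qquad\Big|I-\frac{2J}{3-u}\Big|\le C.\tag{13}$$

Since $\sum_j\omega_j\le C$, the first two terms of (12) are at most $Cn^{-r}$. Since $r\le2\gamma/(2\gamma+d)$,

$$\frac1n\sum_j\#\mathcal S_j\le\frac{C2^{Jd}}n\le Cn^{-2\gamma/(2\gamma+d)}\le Cn^{-r}.$$

Apply Lemma 7 to $\mathcal S_j$ with $(v,w)=(v_j,w_j)$, and call $W_j$ the resulting term. It remains to show that $\sum_jW_j\le C\Psi_n$.

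**Case 1: $\theta\le1/2$.** There are at most $l_n+1$ levels, and (4) concludes.

**Case 2: $\theta>1/2$ and $\gamma\le d$.** With $s=0$,

$$W_j=v_j^{(2\theta-1)/(2\theta+1)}\,n^{-2\theta/(2\theta+1)}.$$

As $v_j\le4^{\gamma(j-J)}$, the sum is at most $Cn^{-2\theta/(2\theta+1)}\le Cn^{-r}$.

**Case 3: $\theta>1/2$ and $\gamma>d$.** By (5), $r$ is the third term of (1). Put

$$a=n^{-\theta/(2\theta+2-u)},\qquad y_j=2^{\gamma(j-I)}.$$

Then $n^{-r}=a^{3-u}$, and (13) gives $2^{-\gamma I}\asymp a$. Using $d=u\gamma$, we obtain

$$v_j\asymp\omega_j\,a^{1-u}y_j^2,\qquad w_j\asymp\omega_j\,a\,y_j^{2-u}.$$

For admissible $s$, put $\lambda=1+2\theta-s>2$. Then

$$v_jw_j^sn^\theta\asymp\omega_j^{1+s}\,a^{-\lambda}\,y_j^{2+s(2-u)}.$$

The exponent of $\omega_j$ in $W_j$ is $1-2(1+s)/\lambda\ge-1$. Consequently

$$W_j\le C\,n^{-r}\,(1+|j-I|)^2\;y_j^{\frac2\lambda\left(2\theta-1-(3-u)s\right)}.$$

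For $j\le I$, take $s=0$. The exponent of $y_j$ is then positive.

For $j>I$, fix $s$ with

$$\frac{2\theta-1}{3-u}<s<\min(1,2\theta-1).$$

This interval is not empty, because $3-u>1$ and $2\theta\le4/(1+u)<4-u$. The exponent of $y_j$ is then negative.

In both ranges the power of $y_j$ decays geometrically in $|j-I|$. Thus $\sum_jW_j\le Cn^{-r}$. ∎

### 5.3. Proof of Theorem 2

At cost $3T^2\beta(N)$, we make the last three blocks independent of one another and of the first three. We then condition on the first three blocks.

Truncation does not increase the loss, and each $\hat f_\ell$ lies in the span of the $e_k$. By Pythagoras' theorem,

$$\|\hat f-f\|_2^2\le\min_\ell\|\hat f_\ell-f\|_2^2+\sum_{k=1}^M\Big(\operatorname*{median}_{b=4,5,6}P_be_k-\int e_kf\Big)^2 .$$

Let $\|\phi\|_2=1$. The Cauchy–Schwarz inequality and (7) give

$$|\operatorname{Cov}(\phi(X_0),\phi(X_k))|\le\Big(\iint\Delta_k^2\Big)^{1/2}\le f_\infty\sqrt{2\beta(k)}.$$

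Hence $V_{q_*}(\phi)\le f_\infty\big(1+3\sum_{1\le k<q_*}\sqrt{\beta(k)}\big)$.

By (6) and (9), the $k$-th squared term has conditional expectation at most $108V_{q_*}(e_k)/N$. There are $M\le l_n^2$ such terms. Taking expectations concludes. ∎

### 5.4. Proof of Theorem 3

The last term of Theorem 2 is at most $CT^2n^{-\theta}$, and Proposition 1 bounds the first. Under (5), the middle term is at most

$$C\,\frac{q_*^{1-\theta/2}\log^2n}{n}\le C\,n^{-3\theta/(2\theta+2)}\log^2n .$$

This is at most $C\Psi_n$ by (4). ∎

### 5.5. Proof of Theorem 4

Let $\psi_0=1/|\mathcal D|$, so that $\psi_0\le\psi_0^2<f_\infty$. Throughout, $\delta>0$ is a small constant. All marginal densities used here and in Lemma 8 are restrictions of functions of $\mathcal H_{\mathbb R^d}(\gamma,C\delta)$. They therefore belong to both smoothness classes.

**Part 1.** The first term is the classical bound for independent data (see Tsybakov, 2009, Chapter 2). Take $h=n^{-1/(2\gamma+d)}$ and a number $\asymp h^{-d}$ of disjoint cubes of side $h$ inside $\mathcal D$. Consider the densities $\psi_0+\delta h^\gamma\sum_Q\xi_Q\chi_Q$, where $\xi_Q\in\{0,1\}$ and $\chi_Q$ is a fixed smooth bump of integral zero, rescaled to $Q$. Changing one $\xi_Q$ gives a Kullback divergence of at most $C\delta^2$ between the samples. Assouad's lemma then yields the order $h^{2\gamma}$.

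For the second term, let $\psi_1=\psi_0+\delta\chi$, where $\chi\ne0$ is smooth, compactly supported in $\mathcal D$ and of integral zero. Put $\epsilon=\delta n^{-\theta}$. Let $Z$ be the $(\Pi,n)$-chain on $\{0,1\}$, with $\Pi(1)=\epsilon$ under one hypothesis and $\Pi(1)=1-\epsilon$ under the other. Given $Z$, draw the $X_t$ independently with densities $\psi_{Z_t}$.

By (10), $\beta(t)\le2\delta n^{-\theta}e^{-t/n}\le C\delta t^{-\theta}$. The bivariate densities are at most $(\psi_0+C\delta)^2$. So both laws belong to the model.

Under either hypothesis, $\mathbf P(Z_1=\dots=Z_n=0)\ge\epsilon/e$. Both sample laws thus dominate $(\epsilon/e)\psi_0^{\otimes n}$. The two marginal densities differ by $(1-2\epsilon)\delta\chi$. For any estimator, the two squared risks therefore add up to at least

$$\frac{\epsilon}{2e}(1-2\epsilon)^2\delta^2\|\chi\|_2^2,$$

which is of order $n^{-\theta}$.

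**Part 2, $\gamma\le d$.** By Part 1, only the third term of (1) remains. Fix a dyadic cube $Q_0\subset\mathcal D$ with $|Q_0|\le|\mathcal D|/2$. Let $a=n^{-\theta/(2\theta+1)}$, and place $M_a\asymp1/a$ disjoint cubes of volume $a$ in $Q_0$.

Then $a=h_Q^d\le h_Q^\gamma$ and $M_aa^2\le a=(na^2)^{-\theta}$. Lemma 8 gives the order $a^2=n^{-2\theta/(2\theta+1)}$.

**Part 2, $\gamma>d$.** Since $\sum_l\eta_l<\infty$, the set $E_l^d$ consists of $2^{ld}$ cubes of side $\asymp2^{-l}$. Each of them satisfies

$$2^{1-d}\eta_l|Q|\le|\tfrac12Q\cap\mathcal D^\gamma|\le|Q\cap\mathcal D^\gamma|\le d\,|Q|\sum_{k\ge l}\eta_k .$$

The first inequality counts only the middle slab in the first coordinate. Both extreme terms are of order $a:=2^{-l\gamma}$, and the number of cubes is $M_a=a^{-u}$.

Take the least $l$ such that $a\le n^{-\theta/(2\theta+2-u)}$. This inequality is exactly the last condition of (11). For large $n$ we have $a\ge n^{-1/2}$, and the covered measure $O(a^{1-u})$ tends to zero. Lemma 8 gives the order $a^{3-u}$, as required.

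**Part 3.** Let $\mathcal A$ be the set of numbers $2^{-ld}$ in $[n^{-1/5},n^{-1/6}]$, and let $M_a=\lfloor n^{-1/2}a^{-3}\rfloor\ge1$. Then $\sum_aM_aa\le2n^{-1/10}$.

For large $n$ we can therefore place in $Q_0$, largest first, disjoint dyadic cubes of which $M_a$ have volume $a$. Condition (11) holds with $\theta=1/2$, and $\sum_aM_aa^3\asymp n^{-1/2}\log n$.

**Part 4.** We have $|[-h,h]^d\cap\mathcal C^\gamma|=h^\gamma/\gamma$ for $h\le1$. Apply Lemma 8 to the single cube $[-h,h]^d$, with $a=h^\gamma=n^{-\theta/(2\theta+2)}$. Here $a^2=(na^2)^{-\theta}$, and we obtain the order $a^3$. ∎

### 5.6. Proof of Lemma 6

Cut $\{1,\dots,N\}$ into consecutive segments of length $q$, the last one possibly shorter. Let $(X_i^*)$ be given by Berbee's coupling (Appendix B), and let $\nu^*$ be the analogue of $\nu$ for this sequence.

The sum of $\phi(X_i^*)$ over a segment of length $q'\le q$ has variance at most $q'V_q(\phi)$. Treating odd and even segments separately gives

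$$\mathbf E|\nu^*(\phi)|\le\sqrt{2V_q(\phi)/N}.$$

Define

$$\mu_q(A)=\frac1N\sum_{i=1}^N\mathbf E\Big[\big(\mathbf 1_A(X_i)+\mathbf 1_A(X_i^*)\big)\mathbf 1_{\{X_i\ne X_i^*\}}\Big].$$

This measure has mass at most $2\beta(q)$, and $\mathbf E|\nu(\phi)-\nu^*(\phi)|\le\int|\phi|\,d\mu_q$. This proves (8).

Now take $q=q_*$. Let $B$ and $B^*$ be the centred sums over one segment for the two sequences. They differ with probability at most $\beta(q)\le q/N$. By the Cauchy–Schwarz inequality,

$$\mathbf E|B-B^*|\le2\sqrt{qV_q(\phi)\beta(q)}\le2q\sqrt{V_q(\phi)/N}.$$

There are at most $2N/q$ segments, so $\mathbf E|\nu(\phi)-\nu^*(\phi)|\le4\sqrt{V_q(\phi)/N}$. Since $4+\sqrt2\le6$, (9) follows. ∎

### 5.7. Proof of Lemma 7

Put $\mathfrak c_k(S)=\iint_{S\times S}|\Delta_k|$. By (7),

$$\mathfrak c_k(S)\le f_\infty^2|S|^2,\qquad\sum_{S\in\mathcal S}\mathfrak c_k(S)\le2\beta(k).\tag{14}$$

If $|\phi|\le\mathbf 1_S$, then $V_q(\phi)\le f_\infty|S|+2\sum_{1\le k<q}\mathfrak c_k(S)$. Set

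$$\tau_S=\Big(t_S-6\sqrt{f_\infty/(N|S|)}\Big)_+ .$$

Inequality (9) gives

$$\tau_S\le t^*:=9f_\infty\sqrt{q_*/N}\le Cn^{-\theta/(2\theta+2)}.$$

Inequality (8) gives, for every $q\ge1$,

$$|S|\,\tau_S\le2\Big(\frac1N\sum_{1\le k<q}\mathfrak c_k(S)\Big)^{1/2}+\mu_q(S).\tag{15}$$

Let $F(t)=\sum_S|S|\mathbf 1_{\{\tau_S>t\}}$, so that $F\le v$. Then

$$\sum_S|S|t_S^2\le\frac{72f_\infty\#\mathcal S}N+4\int_0^{t^*}tF(t)\,dt.\tag{16}$$

We bound $F(t)$ using a coupling length that depends on $t$. Put

$$x=\frac{Nt^2}{32f_\infty^2},\qquad z=\max(1,w/t),\qquad q=\lceil xz\rceil .$$

If $\tau_S>t$, then (15) implies

$$\mu_q(S)>t|S|/2\qquad\text{or}\qquad\sum_{1\le k<xz}\mathfrak c_k(S)>Nt^2|S|^2/16 .$$

By (14), the lags $k<x$ contribute at most $Nt^2|S|^2/32$ to the last sum. In the second alternative, the lags $x\le k<xz$ thus contribute more than $Nt^2w|S|/32$. Summing over $S$ gives

$$F(t)\le\frac{4\beta(q)}t+\frac{64}{Nt^2w}\sum_{x\le k<xz}\beta(k).$$

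Let $0\le s<1$ with $s\le\theta$. Then $\beta(q)\le cx^{-\theta}z^{-s}$. If $t\ge w$, the sum is empty. If $t<w$, then $z/w=1/t$ and

$$\sum_{x\le k<xz}k^{-\theta}\le x^{s-\theta}\sum_{1\le k<xz}k^{-s}\le\frac{x^{1-\theta}z^{1-s}}{1-s}.$$

Since $1/z\le t/w$, we obtain in both cases

$$F(t)\le C\,n^{-\theta}w^{-s}\,t^{-(1+2\theta-s)}.\tag{17}$$

Suppose that $\theta>1/2$ and $s<\min(1,2\theta-1)$. Then $s\le\theta$ and $\lambda=1+2\theta-s>2$. For $A>0$,

$$\int_0^\infty t\min(v,At^{-\lambda})\,dt=\Big(\frac12+\frac1{\lambda-2}\Big)v\,(A/v)^{2/\lambda}.$$

With (16) and (17), this gives the stated value of $W$.

Suppose that $\theta\le1/2$. Use $F\le1$ on $[0,1/n]$, and (17) with $s=0$ elsewhere:

$$\int_0^{t^*}tF(t)\,dt\le n^{-2}+Cn^{-\theta}(t^*)^{1-2\theta}\log n\le Cn^{-3\theta/(2\theta+2)}\log n .$$

This concludes the proof. ∎

### 5.8. Proof of Lemma 8

**1. Construction.** Fix a smooth function $0\le\zeta\le1$, compactly supported in the open unit cube and equal to 1 on its concentric half. Let $\zeta_Q$ be its rescaled copy on $Q$. Put $m_Q=\int_{\mathcal D}\zeta_Q$ and $\psi_Q=\zeta_Q/m_Q$, and keep $\psi_0=1/|\mathcal D|$. For $Q\in\mathcal Q_a$, (11) gives $m_Q\ge a/C_0$.

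For $a\in\mathcal A$, let $k_a=na^2\ge1$. Let $\Pi_a$ give mass $\delta a^2$ to each $Q\in\mathcal Q_a$, and the remaining mass to a state $0$. By (11),

$$\epsilon_a:=1-\Pi_a(0)\le\delta k_a^{-\theta}.$$

The $k_a$ are geometrically spaced, so $\sum_a\epsilon_a\le1/2$ for small $\delta$.

Take independent $(\Pi_a,k_a)$-chains $Z^a$. Let $Z_t$ be the nonzero value $Z_t^a$ with the least $a$, and let $Z_t=0$ if there is none. For $Q\in\mathcal Q_a$,

$$\pi_Q:=\mathbf P(Z_t=Q)\in[\delta a^2/2,\ \delta a^2].$$

Let $\xi=(\xi_Q)$ be a family of zeros and ones. Given the chains, draw the $X_t$ independently, with density $\psi_Q$ if $Z_t=Q$ and $\xi_Q=1$, and with density $\psi_0$ otherwise. The marginal density is

$$f_\xi=\psi_0+\sum_Q\xi_Q\pi_Q(\psi_Q-\psi_0).$$

**2. These laws belong to the model.** The bumps $\pi_Q\psi_Q$ have disjoint supports and heights at most $C_0\delta a\le C_0^2\delta h_Q^\gamma$. By scaling, $f_\xi$ is the restriction of a function of $\mathcal H_{\mathbb R^d}(\gamma,C\delta)$. Also $f_\xi\le\psi_0+C_0\delta$.

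Let $H_t$ be the conditional density of $X_t$ given the chains. By the Cauchy–Schwarz inequality, the density of $(X_0,X_t)$ satisfies

$$\mathbf E[H_0(x)H_t(y)]\le\sup_x\mathbf EH_0(x)^2\le\psi_0^2+\max_Q\frac{\pi_Q}{m_Q^2}\le\psi_0^2+C_0^2\delta .$$

Finally, (10) and the geometric spacing of the $k_a$ give

$$\beta(t)\le2\delta t^{-\theta}\sum_a(t/k_a)^\theta e^{-t/k_a}\le C\delta t^{-\theta}.$$

All the constraints hold for a small fixed $\delta\le1/4$.

**3. Neighbouring laws are close.** Suppose that $\xi$ and $\xi'$ differ only at $Q\in\mathcal Q_a$. The two samples can be coupled so that they coincide unless $Z^a$ visits $Q$ between times 1 and $n$. This event has probability at most

$$(1+n/k_a)\,\delta a^2\le2\delta\le1/2 .$$

The total variation distance between the sample laws is thus at most $1/2$.

**4. Assouad's argument.** For arbitrary $\xi,\xi'$, put $G=\sum_Q(\xi_Q-\xi_Q')\pi_Q\psi_Q$. Then $f_\xi-f_{\xi'}=G-\psi_0\int_{\mathcal D}G$.

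The function $G$ vanishes on at least half of $\mathcal D$, so $(\int_{\mathcal D}G)^2\le\frac12|\mathcal D|\,\|G\|_2^2$. Moreover $\|\psi_Q\|_2^2\ge1/|Q\cap\mathcal D|$. Therefore

$$\|f_\xi-f_{\xi'}\|_2^2\ge\frac12\|G\|_2^2\ge\frac{\delta^2}{8C_0}\sum_a\sum_{Q\in\mathcal Q_a}a^3\,\mathbf 1_{\{\xi_Q\ne\xi_Q'\}}.$$

Given an estimator $\tilde f$, let $f_{\hat\xi}$ be the member of the family closest to it. Then $\|\tilde f-f_\xi\|_2\ge\frac12\|f_{\hat\xi}-f_\xi\|_2$.

If $\xi$ is uniformly distributed, Step 3 shows that $\mathbf P(\hat\xi_Q\ne\xi_Q)\ge1/4$ for every $Q$. The average squared risk is then at least $\frac{\delta^2}{128C_0}\sum_aM_aa^3$. ∎

## Appendix A: Hölder classes are contained in $\Sigma_{\mathcal D}$

Let $f\in\mathcal H_{\mathcal D}(\gamma,L)$. If $\gamma\le1$, approximation by constants suffices on any domain.

In general, let $p_z\in\mathbb P_\gamma$ be the Taylor polynomial of $f$ at $z$, of degree $k=\lceil\gamma\rceil-1$. If $y$ and $z$ are joined in $\mathcal D$ by a polygonal path of length $\lambda$, then

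$$|f(y)-p_z(y)|\le CL\lambda^\gamma.\tag{18}$$

Indeed, the derivatives of order $k$ of $f-p_z$ are at most $CL\lambda^{\gamma-k}$ along the path. Those of order at most $k$ vanish at $z$. Integrating $k$ times along the path gives (18).

This settles the case of restrictions from $\mathbb R^d$. It also settles Example 2. There, two points with $y_1\le z_1$ are joined by moving from $y$ along the first axis and then inside a convex section, with length at most $2|y-z|_2$.

Now consider Example 1, with $0\le f\le f_\infty$. The sets $\{x:x+\mathbf A_k^{-1}[0,r_0]^d\subset\mathcal D\}$ are open, so the $\mathcal D_k$ are Borel. Let $\rho$ bound the operator norms of the $\mathbf A_k$ for $|\cdot|_\infty$.

Let $Q$ have side $h\le r_0/(2\rho)$. Pick $x\in Q\cap\mathcal D_k$ and put $z=x+\mathbf A_k^{-1}(\rho h,\dots,\rho h)$. For every $y\in Q\cap\mathcal D_k$,

$$\mathbf A_k(z-y)\in[0,2\rho h]^d\subset[0,r_0]^d .$$

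So the segment $[y,z]$ lies in $\mathcal D$ and has length at most $Ch$, and (18) applies. On larger cubes take $p=0$. Hence $f\in\Sigma_{\mathcal D}(\gamma,C(L+f_\infty))$, where $C$ depends on $\gamma$, $d$, $r_0$ and the matrices.

## Appendix B: Classical lemmas

**Berbee's coupling** (Berbee, 1979; Viennet, 1997, proof of Proposition 5.1). *Cut a strictly stationary sequence $(X_i)_{i\ge1}$ in $\mathbb R^d$ into consecutive segments of length $q$. On an enlarged probability space there is a sequence $(X_i^*)$ with the following properties. Each of its segments has the law of the corresponding segment of $(X_i)$, and differs from it with probability at most $\beta(q)$. Its odd segments are independent, and so are its even segments.*

**Auerbach's lemma** (see Wojtaszczyk, 1991, Section II.E). *Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.*

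## References

Asin, N. and Johannes, J. (2017). Adaptive nonparametric estimation in the presence of dependence. *J. Nonparametr. Stat.* 29. arXiv:1602.00531.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Bertin, K., El Kolei, S. and Klutchnikoff, N. (2019). Adaptive density estimation on bounded domains. *Ann. Inst. Henri Poincaré Probab. Stat.* 55.

Bertin, K. and Klutchnikoff, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

Bertin, K., Klutchnikoff, N., León, J. R. and Prieur, C. (2020). Adaptive density estimation on bounded domains under mixing conditions. *Electron. J. Stat.* 14.

Bertin, K., Klutchnikoff, N. and Ouimet, F. (2025). A new adaptive local polynomial density estimation procedure on complicated domains. *Bernoulli* 31. arXiv:2308.01156.

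Comte, F. and Merlevède, F. (2002). Adaptive estimation of the stationary density of discrete and continuous time mixing processes. *ESAIM Probab. Stat.* 6, 211–238.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R. and Mahoney, M. W. (2009). Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.* 38.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Stat.* 11. arXiv:1605.05055.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 30.

Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. *Probab. Theory Related Fields* 87.

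Humbert, P., Le Bars, B. and Minvielle, L. (2022). Robust kernel density estimation with median-of-means principle. *Proceedings of ICML*.

Lerasle, M. (2009). Adaptive density estimation of stationary $\beta$-mixing and $\tau$-mixing processes. *Math. Methods Statist.* 18, 59–83.

Lerasle, M. and Oliveira, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* 16. arXiv:math/0605292.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107, 467–492.

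Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Wojtaszczyk, P. (1991). *Banach Spaces for Analysts*. Cambridge University Press.
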